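# A Lower Bound Separating Uniform-PAC from Last-Iterate Guarantees in Constrained MDPs with State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online constrained Markov decision processes (CMDPs) in which the agent deploys one Markov policy per episode. Kitamura et al. (2024) used Uniform-PAC guarantees to obtain convergence of these policies in tabular CMDPs, and proposed extensions to function approximation and to zero constraint violation. We prove limits on these extensions in a simple model: a known state aggregation that represents the optimal Q-function of every Lagrangian exactly.

With five aggregate states per step, two actions and horizon $H$, every Uniform-PAC algorithm can be forced to violate a constraint by a constant amount after episode $2^{\Omega(H^{1/3})}$. On the same instances, one Uniform-PAC algorithm commits only $\widetilde O(H^{4/3})$ violations in total. A polynomial mistake bound is therefore achievable where a polynomial last-iterate rate is not. We also show that learning without violation takes $2^{\Omega(\sqrt H)}$ episodes, even given a strictly feasible policy and all Lagrangian Q-functions. Both barriers disappear for mixture policies, and neither prevents polynomial PAC learning of a Markov policy.

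## 1 Introduction

This paper asks which guarantees for online CMDPs survive in large state spaces. An agent in a CMDP maximizes its expected return subject to constraints on other expected returns. Lagrangian methods readily produce a good *mixture* of policies, but each component of the mixture may be far from feasible. Safety-critical applications call for guarantees on the policy that is actually deployed.

Kitamura et al. (2024) approached this requirement through Uniform-PAC (Dann et al., 2017), which bounds the number of $\varepsilon$-mistakes for all $\varepsilon$ at once and hence implies convergence. Their algorithm is tabular and deploys Markov policies. They name zero violation and function approximation as the next steps.

A bound on the number of mistakes does not say when the last one occurs. In tabular CMDPs, both quantities can be made polynomial (Zuo et al., 2026), and a known safe policy removes violations altogether (Liu et al., 2021; Bura et al., 2022). Results for large state spaces use linear dynamics or critics that can evaluate the deployed policies (Kitamura et al., 2025; Tran et al., 2026). Unconstrained learning needs less. It suffices, for example, that the *optimal* Q-function be constant on the cells of a known partition (Dong et al., 2019). This leads to our question:

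> *If the optimal values of all Lagrangians are representable, can an algorithm that deploys Markov policies converge at a polynomial rate, or learn without violation?*

We answer both parts negatively, for all algorithms and regardless of computation. In our instances, the feasible policies that the agent can find lie along exponentially long corridors. It can jump along a corridor at the cost of a few violations, or walk safely at bounded speed. A small reward difference tells it where to go only after a long time, so it has to jump late.

To our knowledge, this is the first superpolynomial separation between Uniform-PAC and last-iterate guarantees, with a fixed initial state, that holds for every algorithm. The separation of Liu et al. (2024) concerns particular optimistic algorithms. Table 1 summarizes the results, and Appendix A discusses further related work.

**Table 1.** Episodes required for each guarantee. In the last two rows, "poly" does not depend on the number of states.

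| Setting | Output a near-optimal policy | Stop making $\varepsilon$-mistakes, for all $\varepsilon$ at once | Learn with zero violation, given a safe policy |
|---|---|---|---|
| Tabular, Markov (prior work) | poly | poly | poly |
| Aggregated, mixture | poly (Thm 4.5) | poly (Thm 4.5) | poly (Thm 4.5) |
| **Aggregated, Markov** | poly (Thm 4.5) | **no polynomial bound** (Cor 4.2) | $2^{\Omega(\sqrt H)}$ (Thm 4.4) |

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The notation $\widetilde O$ hides logarithmic factors, including $\ln(1/\delta)$.

**Constrained Markov Decision Processes.** A CMDP has horizon $H$, state sets $\mathcal X_h$ of size at most $X$, $A$ actions, an unknown transition kernel and a fixed initial state. It has known rewards $r^0,\dots,r^N$ with values in $[0,1]$ and thresholds $b^1,\dots,b^N\in[0,H]$.

**Policies and Values.** A *Markov policy* $\pi$ consists of action distributions $\pi_h(\cdot\mid x)$. A *mixture* draws one of finitely many Markov policies at the start of an episode. Let $v^n(\pi)$ be the expected total of $r^n$. Let $v^\star$ be the maximum of $v^0$ subject to $v^n\ge b^n$ for all $n\in[N]$, and define

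$$\mathrm{gap}(\pi)=v^\star-v^0(\pi),\qquad \mathrm{vio}(\pi)=\max_{n\in[N]}\big(b^n-v^n(\pi)\big).$$

The Slater gap is $b_{\rm gap}=-\min_\pi \mathrm{vio}(\pi)$.

We use the standard *occupancy principle* (Altman, 1999): from any initial distribution, the state-action marginals of a mixture or a history-dependent policy are reproduced by some Markov policy. In particular, $v^\star$ is the same for all these policy classes.

### 2.1 Learning Problem Setup

Before episode $k$, a *Markov algorithm* chooses a Markov policy $\pi^k$ using its past trajectories and internal randomness. It is scored by $\mathrm{gap}(\pi^k)$ and $\mathrm{vio}(\pi^k)$. This is the protocol of Kitamura et al. (2024). A *mixture algorithm* chooses a mixture and is scored by the values of that mixture.

For $w\in\mathbb R_+^{N+1}$, let $Q^\star_w$ be the optimal Q-function of the unconstrained MDP with reward $\sum_n w_nr^n$.

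**Assumption 2.1 (Sufficient aggregation).** The agent knows maps $\phi_h:\mathcal X_h\to\mathcal S_h$ with $|\mathcal S_h|\le S$. Every $r^n_h(x,a)$ and every $Q^\star_{w,h}(x,a)$ depends on $x$ only through $\phi_h(x)$.

This is $Q^\star$-irrelevance (Li et al., 2006), imposed on all Lagrangians. We call $\phi_h(x)$ the *type* of $x$. A Markov policy is *type-based* if it depends on states only through their types. Our lower bounds allow arbitrary Markov policies.

### 2.2 Performance Measure

Episode $k$ is an *$\varepsilon$-mistake* if $\mathrm{gap}(\pi^k)>\varepsilon$ or $\mathrm{vio}(\pi^k)>\varepsilon$. The *strong regret* is $\sum_{k\le K}[\mathrm{gap}(\pi^k)]_+$, and the strong violation is defined likewise.

**Definition 2.2.** Let $B(\varepsilon)$ be polynomial in $S,A,H,N,\ln X,1/b_{\rm gap},1/\varepsilon$ and $\ln(1/\delta)$.

1. An algorithm is *Uniform-PAC* if, with probability at least $1-\delta$, it makes at most $B(\varepsilon)$ $\varepsilon$-mistakes for every $\varepsilon>0$.
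2. It has a *polynomial last-iterate rate* if, with probability at least $1-\delta$, it makes no $\varepsilon$-mistake after episode $B(\varepsilon)$ for every $\varepsilon>0$.

The second property is the uniform last-iterate guarantee of Liu et al. (2024) with an arbitrary polynomial rate. It implies the first.

## 3 The Hard CMDPs

The construction combines three devices:

1. A *test*, which restricts feasible policies in a way that no $Q^\star_w$ reveals.
2. A *register*, which uses tests to assign each feasible policy a position on an exponentially long line.
3. A *lock*, which causes a violation at unvisited positions.

Fix an integer $m\ge5$, a number of registers $d\in\{1,m\}$ and a bias $\Delta\in(0,1/2]$. Set

$$\gamma=\tfrac1{400},\quad \rho=\tfrac1{50},\quad \eta=2^{-m}\gamma,\quad K=2^{m-4},\quad D=2m,\quad L=Cm,$$

where $C$ is a sufficiently large absolute integer constant. The actions are $0$ and $1$, and an episode is a sequence of two-step blocks. We first describe how each type is drawn given the earlier types and actions of the episode. We then realize this process as a CMDP.

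**Tests.** A test has a *color* $c\in[3]$, determined by the earlier part of the episode. Its first type is $\mathsf{probe}_1$ or $\mathsf{probe}_2$ with probability $\rho$ each, and $\mathsf{color}_c$ otherwise. Its second type is given by the following table.

| First type | Action 0 | Action 1 |
|---|---|---|
| $\mathsf{probe}_j$ | $\mathsf{free}_j$ | $\mathsf{free}_j$ |
| $\mathsf{color}_1$ | $\mathsf{free}_1$ | $\mathsf{fixed}_2$ |
| $\mathsf{color}_2$ | $\mathsf{fixed}_1$ | $\mathsf{free}_2$ |
| $\mathsf{color}_3$ | $\mathsf{free}_1$ | $\mathsf{free}_2$ |

Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Action $a$ at $\mathsf{free}_j$ produces the output $Y=ae_j$. Either action at $\mathsf{fixed}_j$ produces $Y=e_j$.

Each test has four constraints of its own, whose rewards are paid at its second step. For $j\in[2]$, the reward $Y_j$ has threshold $\frac14-2\gamma$, and the reward $1-Y_j$ has threshold $\frac34-2\gamma$. Together they require $|\mathbb E Y_j-\frac14|\le2\gamma$.

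Every color offers the same outputs $0,e_1,e_2$, so all colors have the same optimal value. However, no type-based policy suits all three. For $q\in\mathbb R^2$, define

$$f_1(q)=[q_1-0.4]_+,\qquad f_2(q)=[q_2-0.4]_+,\qquad f_3(q)=[0.9-q_1-q_2]_+.$$

Lemma B.3 shows that color $c$ forces $f_c(q)=0$, where $q_j=\pi(1\mid\mathsf{free}_j)$. On the other hand,

$$f_1(q)+f_2(q)+f_3(q)\ge0.1\quad\text{for all }q.\tag{1}$$

We set $\omega_c(q)=f_c(q)/\sum_{c'}f_{c'}(q)$.

**Registers.** The instance has an unknown vector $u\in\{0,1\}^d$. Register $i\in[d]$ begins with $L$ *coin* blocks. The first step of a coin has a single type. After action $a$, the second type is $\mathsf{win}$ with probability $\frac12+\Delta\mathbf 1\{a=u_i\}$, and $\mathsf{lose}$ otherwise. The objective $r^0$ is $1$ at $\mathsf{win}$ and $0$ everywhere else. Let $\theta_0$ be $100$ times the fraction of these $L$ coins whose first action was $1$.

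Let $\Gamma=(\Gamma_1,\Gamma_2):\mathbb Z\to[3]^2$ have period 9 and run through

$$(1,1),(1,2),(1,3),(2,3),(2,1),(2,2),(3,2),(3,3),(3,1).$$

Every pair appears once per period, and any two consecutive pairs agree in one coordinate. For $q^1,q^2\in\mathbb R^2$, define

$$F(\theta;q^1,q^2)=9\int_0^\theta \omega_{\Gamma_1(\lfloor s\rfloor)}(q^1)\,\omega_{\Gamma_2(\lfloor s\rfloor)}(q^2)\,ds.\tag{2}$$

The coins are followed by stages $t=1,\dots,D$. Stage $t$ has two groups of $L$ tests, and every test in group $g\in[2]$ has color $\Gamma_g(\lfloor\theta_{t-1}\rfloor)$. After the stage, set

$$\hat q^{\,g}_j=\frac{\#\{\text{tests in group }g\text{ with first type }\mathsf{probe}_j\text{ and second action }1\}}{\rho L},\qquad \theta_t=2F(\theta_{t-1};\hat q^{\,1},\hat q^{\,2}).$$

The $d$ registers are run in succession. Their final values $\theta_D$ form the *endpoint* $\boldsymbol\theta\in\mathbb R^d$ of the episode.

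Plain doubling would amplify sampling noise along with the signal. The map (2) prevents this. It stays close to the identity, but feasibility forces it to be flat where typical trajectories lie. Each stage thus erases the noise of the preceding one.

**Locks.** For each $o\in\{0,\dots,d\}$, grid $o$ partitions $\mathbb R^d$ into the *cells*

$$\prod_{i\in[d]}\big[\,o+(d+1)z_i,\;o+(d+1)(z_i+1)\,\big),\qquad z\in\mathbb Z^d.$$

Every cell has an unknown *key* in $[3]^L$. The episode ends with $L$ tests for each grid. Their colors spell the key of the cell of that grid containing $\boldsymbol\theta$.

**Realization as a CMDP.** Let $\mathcal Z_h$ be the set of all type-action sequences of length $h-1$, so $|\mathcal Z_h|\le10^H$. The initial state carries the empty sequence. For $h\ge2$, a state is a pair $(s,\ell)$ of a type $s$ and a label $\ell\in[M]$, and $\phi_h(s,\ell)=s$. Here $M=2^{O(H)}$ is a multiple of every $|\mathcal Z_h|$, chosen in Lemma C.1.

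An unknown *decoder* $\psi_h:[M]\to\mathcal Z_h$ gives equally many labels to each sequence. After action $a$ at $(s,\ell)$, let $z=(\psi_h(\ell),s,a)$. The next type is drawn by the rules above applied to $z$. Independently, the next label is drawn uniformly from $\psi_{h+1}^{-1}(z)$.

Let $\mathfrak M(m,d,\Delta)$ be the family obtained by varying $u$, the keys and the decoder. By Lemmas B.1 and B.2, all its members satisfy Assumption 2.1 with

$$S=5,\quad A=2,\quad H=\Theta(dm^2),\quad N\le2H,\quad \ln X=O(H),\quad b_{\rm gap}\ge2\gamma.\tag{3}$$

## 4 Lower Bound Analysis

Our main result says that any late improvement costs a constant violation. The algorithm may know everything except $u$, the keys and the decoder.

**Theorem 4.1.** Let $1\le T<K$ and $\Delta=1/(20mLT)$. For every Markov algorithm, there is a CMDP in $\mathfrak M(m,m,\Delta)$ on which, with probability at least $3/4$, one of the following holds:

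- $\mathrm{vio}(\pi^k)>1/400$ for some $k\in(T,K]$;
- $\mathrm{gap}(\pi^k)>1/(100mT)$ for all $k\in(T,K]$.

Write $\mathfrak M_m=\bigcup_\Delta\mathfrak M(m,m,\Delta)$, for which $H=\Theta(m^3)$.

**Corollary 4.2.** Fix $\alpha\ge1$. Suppose that on every CMDP in $\mathfrak M_m$, with probability at least $3/4$, a Markov algorithm either

- makes at most $(H/\varepsilon)^\alpha$ $\varepsilon$-mistakes for all $\varepsilon\in(0,1)$, or
- has strong regret at most $H^\alpha K^{1-1/\alpha}$ after $K$ episodes.

For all sufficiently large $m$, there is then a CMDP in $\mathfrak M_m$ on which, with probability at least $1/2$, it violates a constraint by more than $1/400$ after episode $2^{\Omega(H^{1/3}/\alpha)}$.

This applies to every Uniform-PAC Markov algorithm. In particular, no Markov algorithm has a polynomial last-iterate rate under Assumption 2.1.

The same family admits a good mistake bound, which completes the separation.

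**Theorem 4.3.** There is a Markov algorithm, given only $m$ and $\delta$, that is Uniform-PAC on $\mathfrak M_m$. With probability at least $1-\delta$, it violates a constraint in $O(H^{4/3}\ln(H/\delta))$ episodes in total, and for every $\varepsilon\in(0,1)$ its gap exceeds $\varepsilon$ in $\widetilde O(H^2/\varepsilon^2)$ episodes.

We next turn to zero violation. One register suffices, so $H=\Theta(m^2)$ and $K=2^{\Omega(\sqrt H)}$.

**Theorem 4.4.** Each CMDP in $\mathfrak M(m,1,1/2)$ with $u=1$ can be equipped with a Markov policy $\pi_{\rm safe}$ satisfying $\mathrm{vio}(\pi_{\rm safe})\le-1/400$, so that the following is true. For every Markov algorithm that is given $\pi_{\rm safe}$ and all functions $Q^\star_w$, there is such a CMDP on which, with probability at least $3/4$, one of the following holds:

- $\mathrm{vio}(\pi^k)>1/400$ for some $k\le K$;
- $\mathrm{gap}(\pi^k)>1$ for all $k\le K$.

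On these instances, an optimal feasible mixture of three deterministic policies is known before any interaction (Lemma B.2).

Finally, the entire class is learnable. The lower bounds arise from what is demanded of the policies deployed along the way.

**Theorem 4.5.** Under Assumption 2.1, each of the following is achievable with probability at least $1-\delta$.

1. Given $\varepsilon\in(0,H]$, a Markov algorithm outputs a type-based policy with gap and violation at most $\varepsilon$ after $\widetilde O(SAH^{13}\varepsilon^{-5})$ episodes. Given any number $K$ of episodes, a Markov algorithm has strong regret and violation $\widetilde O(SAH^{14}K^{5/6})$.
2. A mixture algorithm has a polynomial last-iterate rate. Given $\gamma_0>0$ and a policy with violation at most $-\gamma_0$, it can also avoid all violations, with a rate polynomial in $1/\gamma_0$.

Appendix C proves the lower bounds, and Appendix D proves the upper bounds.

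## 5 Conclusion

Under state aggregation, counting mistakes and dating the last mistake are different problems. Any extension of the Uniform-PAC guarantee of Kitamura et al. (2024) that covers this model must allow constant violations at superpolynomially late times. No such extension can have zero violation. Both conclusions depend on deploying Markov policies, although these policies are expressive enough to be optimal and can be learned with polynomially many samples.

**Limitation and Future Work.** Our instances use $\Theta(H)$ constraints and large absolute constants. We do not know whether a fixed number of constraints suffices, or whether the exponents $H^{1/3}$ and $H^{1/2}$ are tight. Theorem 4.3 covers only the hard family, and it remains open whether a Markov algorithm can be Uniform-PAC on every CMDP satisfying Assumption 2.1. Our results do not concern the optimal tabular rate.

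## A Related Work

**Online CMDP Algorithms.** Kitamura et al. (2024), Müller et al. (2024) and Zuo et al. (2026) study regularized primal-dual methods in tabular CMDPs. Tran et al. (2026) extend this approach to linear and general function approximation. They bound the error of the final iterate at a prescribed accuracy, using an optimistic critic for each iterate. Kitamura et al. (2025) obtain zero violation in linear CMDPs. Assumption 2.1 differs in that it restricts only optimal values. Without constraints, it is an instance of low Bellman rank (Jiang et al., 2017; see Dong et al., 2019), one of the frameworks suggested by Kitamura et al. (2024).

**Number of Mistakes and Time of the Last Mistake.** Liu et al. (2024) show that certain optimistic algorithms fail to have near-optimal uniform last-iterate guarantees, while other algorithms attain them in bandits and tabular MDPs. Fiegel et al. (2026) prove a polynomial slowdown for last-iterate convergence in uncoupled games. Kleinberg et al. (2026) prove a tradeoff between mistake count and last-mistake time in language generation.

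**Origins of the Techniques.** Hiding latent states behind a random decoder is an established lower-bound device (e.g., Sekhari et al., 2021). The $d+1$ shifted grids are a standard covering from dimension theory. Long paths inside a feasible set also occur in combinatorial reconfiguration (Bonsma and Cereceda, 2009). Theorem 4.5 combines the game-theoretic reduction for mixtures (Freund and Schapire, 1999; Miryoosefi et al., 2019), step-by-step training in the style of Ross and Bagnell (2010), and mixing with a safe baseline (e.g., Li et al., 2023). We believe that the three-color test and the noise-erasing map (2) are new.

## B Useful Lemmas

### B.1 Lemmas on Tests

**Lemma B.1.** Every CMDP in $\mathfrak M(m,d,\Delta)$ satisfies Assumption 2.1. Its functions $Q^\star_w$ do not depend on the keys or the decoder.

*Proof.* Rewards depend only on the step, type and action. Fix $w$. We show by backward induction that the expected optimal value on entering a block is a constant, independent of the history, keys and decoder. Let $W$ be this constant for the next block, with $W=0$ after the last one.

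Within a block, transitions between types depend only on the current type and action. Hence so do the Q-values at both of its steps. For a coin, which has a single first type, this proves the induction step.

For a test, the weighted reward has the form $w'_0+w'_1Y_1+w'_2Y_2$. Each of the three color types has optimal value $W+w'_0+\max\{0,w'_1,w'_2\}$. The probabilities and values of the probes do not depend on the color. The value on entering the test is therefore constant. ∎

**Lemma B.2.**

(a) For every distribution $\nu$ on colors, there is a type-based rule for a test with the following property: if the color has law $\nu'$, then $|\mathbb EY_j-\frac14|\le\mathrm{TV}(\nu,\nu')$ for both $j$.

(b) A mixture of three deterministic type-based policies, depending only on $u$, is optimal and has violation $-2\gamma$. Moreover,

$$\mathrm{gap}(\pi)=\Delta\sum_{i\in[d]}\mathbb E_\pi\big[\#\{\text{coins of register }i\text{ with first action}\ne u_i\}\big].\tag{4}$$

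*Proof.* Rule 0 always moves to a free type and plays $0$ there, so $Y=0$. For $j\in[2]$, rule $j$ moves from a color type to the type with subscript $j$, plays $1$ at $\mathsf{free}_j$ and plays $0$ at $\mathsf{free}_{3-j}$. It gives $\mathbb EY=(1-\rho)e_j$ for every color. Give rules 1 and 2 weight $1/(4(1-\rho))$ each, and give rule 0 the rest. This mixture has $\mathbb EY=(\frac14,\frac14)$ for every color.

For (a), a test with color law $\nu$ is a two-step MDP on types. The occupancy principle in this MDP gives a single type-based rule with $\mathbb EY=(\frac14,\frac14)$. Under this rule, $\mathbb E[Y_j\mid\text{color}]\in[0,1]$, which gives the bound for $\nu'$.

For (b), draw one of the three rules for the whole episode and play $u_i$ at the coins of register $i$. Every constraint has slack $2\gamma$, and $v^0$ attains its unconstrained maximum. Equation (4) follows. ∎

We say that a policy *passes* a test if $\mathbb EY_1,\mathbb EY_2\in[0.24,0.26]$.

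**Lemma B.3.** Suppose that a type-based policy passes a test whose color equals $c$ with probability at least $0.99$. Then $f_c(q)=0$, where $q_j=\pi(1\mid\mathsf{free}_j)$.

*Proof.* We have $\mathbb EY_j=q_j\,\mathbb P(\mathsf{free}_j)+\mathbb P(\mathsf{fixed}_j)$.

Let $c=1$. The types $\mathsf{fixed}_1$ and $\mathsf{free}_2$ arise only from $\mathsf{probe}_2$ or from another color, so their total probability is at most $0.03$. Also $\mathbb P(\mathsf{fixed}_2)\le0.26$. Hence $\mathbb P(\mathsf{free}_1)\ge0.71$ and $q_1\le0.26/0.71<0.4$. The case $c=2$ is symmetric.

Let $c=3$. Then $\mathbb P(\mathsf{fixed}_j)\le0.01$, so $q_j\,\mathbb P(\mathsf{free}_j)\ge0.23$. Since $\mathbb P(\mathsf{free}_1)+\mathbb P(\mathsf{free}_2)\le1$,

$$q_1+q_2\ge0.23\Big(\frac1{\mathbb P(\mathsf{free}_1)}+\frac1{\mathbb P(\mathsf{free}_2)}\Big)\ge0.92.\qquad∎$$

### B.2 Lemmas on Registers

Fix a type-based policy $\pi$ and a register $i$. Let $p_i$ be the average probability of first action $1$ over its coins. At stage $t$, let $q^{t,g}$ be the average of $(\pi(1\mid\mathsf{free}_1),\pi(1\mid\mathsf{free}_2))$ over the tests of group $g$. Define

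$$\xi_0=100p_i,\qquad \xi_t=2F(\xi_{t-1};q^{t,1},q^{t,2}).$$

The *position* $\boldsymbol\xi(\pi)\in\mathbb R^d$ collects the values $\xi_D$ of all registers. It is a function of $\pi$ alone.

**Lemma B.4.** For every type-based policy $\pi$:

(a) $|2^{-D}\boldsymbol\xi_i(\pi)-100p_i|\le18$ for all $i\in[d]$.

(b) If $\pi$ passes all tests in the registers, then $\mathbb P_\pi\big(\|\boldsymbol\theta-\boldsymbol\xi(\pi)\|_\infty\le\frac14\big)\ge1-\eta$.

*Proof.* (a) The integrand in (2) is nonnegative and integrates to $1$ over a period. So $F$ is nondecreasing and fixes every multiple of $9$, which gives $|F(\theta;\cdot,\cdot)-\theta|\le9$. Thus $|2^{-t}\xi_t-2^{-(t-1)}\xi_{t-1}|\le18\cdot2^{-t}$, and we sum over $t$.

(b) We first bound the sensitivity of $F$. We have $\|f(q)-f(q')\|_1\le4\|q-q'\|_\infty$. By (1),

$$\|\omega(q)-\omega(q')\|_1\le\frac{2\|f(q)-f(q')\|_1}{\|f(q)\|_1}\le80\|q-q'\|_\infty.$$

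Any two versions of $F$ agree at multiples of $9$. Integrating over at most one period therefore gives

$$|F(\theta;q^1,q^2)-F(\theta;\hat q^{\,1},\hat q^{\,2})|\le1440\max_g\|q^g-\hat q^{\,g}\|_\infty.\tag{5}$$

Let $E$ be the event that all $d$ coin fractions and all $4dD$ estimates $\hat q^{\,g}_j$ are within $1/12000$ of their means. These means are $p_i$ and $q_j^{t,g}$. Each quantity averages $L$ independent variables in $[0,50]$, because the policy is type-based and probes occur independently of the past. Hoeffding's inequality and a union bound give $\mathbb P(E)\ge1-\eta$ when $C$ is large enough.

We show by induction that $|\theta_t-\xi_t|\le\frac14$ on $E$. This is clear for $t=0$. Suppose it holds for $t-1$, and let $I=[\xi_{t-1}-\frac14,\xi_{t-1}+\frac14]$.

On $I$, the floor function takes at most two consecutive values. Hence there are a group $g$ and a color $c$ with $\Gamma_g(\lfloor s\rfloor)=c$ for all $s\in I$. Every test of this group has color $c$ on $E$, and $\mathbb P(E)\ge0.99$. By Lemma B.3, its parameter vector lies in the half-plane $\{f_c=0\}$. So does the average $q^{t,g}$.

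The integrand of $F(\cdot\,;q^{t,1},q^{t,2})$ therefore vanishes on $I$, and this function is constant there. On $E$, inequality (5) now gives

$$|\theta_t-\xi_t|=2\,\big|F(\theta_{t-1};\hat q^{\,1},\hat q^{\,2})-F(\theta_{t-1};q^{t,1},q^{t,2})\big|\le\frac{2880}{12000}<\frac14.\qquad∎$$

**Lemma B.5.** Every box $\boldsymbol\xi+[-\frac14,\frac14]^d$ is contained in a cell of some grid.

*Proof.* Each of the $d$ coordinate intervals contains at most one integer, and each integer is a cell boundary for exactly one grid. So at most $d$ of the $d+1$ grids cut the box. ∎

## C Proofs for the Lower Bounds

We draw the decoder and all keys uniformly. They are independent of each other, of $u$ and of the algorithm's random seed. A probability bound for this random instance implies the same bound for some fixed instance, by averaging.

We allow the algorithm's input to depend on the keys of a fixed set $\mathcal O$ of at most four cells. It depends on nothing else that is random. For Theorem 4.1, $\mathcal O$ is empty.

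### C.1 Failure Events and Their Probabilities

For a Markov policy $\pi$, define the type-based policy $\bar\pi$ by $\bar\pi_1=\pi_1$ and

$$\bar\pi_h(\cdot\mid s)=\frac1M\sum_{\ell\in[M]}\pi_h(\cdot\mid s,\ell)\qquad(h\ge2).$$

**Lemma C.1.** For a suitable $M=2^{O(H)}$ and any Markov algorithm, there is an event $G$, determined by the seed and the decoder, with $\mathbb P(G)\ge0.99$. On $G$, for every $k\le K$, the laws of the type-action trajectory under $\pi^k$ and under $\bar\pi^k$ are within $\eta$ in total variation.

*Proof.* Fix the seed. Over all inputs and all conceivable observations, the algorithm can play at most $3^{4L}K(10M)^{HK}$ policies in its first $K$ episodes. This list does not depend on the decoder.

Fix a listed policy $\pi$, a step $h\ge2$, a type $s$ and a sequence $z\in\mathcal Z_h$. The set $\psi_h^{-1}(z)$ is a uniformly random subset of $[M]$ of size $M/|\mathcal Z_h|\ge M/10^H$. We apply Hoeffding's inequality for sampling without replacement. The average of $\pi_h(1\mid s,\ell)$ over this set is within $\eta/H$ of $\bar\pi_h(1\mid s)$, except with probability

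$$2\exp\!\big(-2\eta^2M/(H^210^H)\big).$$

Let $G$ be the event that all these comparisons hold. The logarithm of their number is $O(HK\ln M)$. Since $K$ and $1/\eta$ are $2^{O(H)}$, some $M=2^{O(H)}$, independent of the algorithm, gives $\mathbb P(G)\ge0.99$.

Given the type-action history $z$ and the current type, the current label is uniform on $\psi_h^{-1}(z)$. On $G$, the two trajectories can therefore be coupled with disagreement probability at most $\eta/H$ per step. ∎

Let $\boldsymbol\theta^k$ be the endpoint of episode $k$, and let $\boldsymbol\xi^k=\boldsymbol\xi(\bar\pi^k)$. A cell is *open at episode $k$* if it belongs to $\mathcal O$ or contains one of $\boldsymbol\theta^1,\dots,\boldsymbol\theta^{k-1}$.

**Lemma C.2.** With probability at least $0.98$, the event $G$ holds and the following is true for every $k\le K$: if $\mathrm{vio}(\pi^k)\le\gamma$, then $\boldsymbol\theta^k$ and $\boldsymbol\xi^k$ lie in a common cell that is open at episode $k$.

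*Proof.* Let $\mathcal H_k$ be generated by the seed, $u$, the decoder, the first $k-1$ trajectories and the keys of the cells open at episode $k$. An episode generates its endpoint without consulting any key. It then consults only the keys of cells containing that endpoint. By induction, the keys of the other cells remain independent and uniform given $\mathcal H_k$.

Let $E_k$ be the event that $G$ holds and $\bar\pi^k$ passes all tests in the registers. These tests precede the locks, so $E_k$ is $\mathcal H_k$-measurable. Use Lemma B.5 to choose an $\mathcal H_k$-measurable cell $\mathcal C_k\supset\boldsymbol\xi^k+[-\frac14,\frac14]^d$. We bound two failure events.

*First failure: $E_k$ holds and $\boldsymbol\theta^k\notin\mathcal C_k$.* By Lemmas B.4(b) and C.1, this has probability at most $2\eta$.

*Second failure: $E_k$ holds, $\mathcal C_k$ is not open, and $\bar\pi^k$ passes all $L$ lock tests of the grid of $\mathcal C_k$.* Let $\kappa$ be the key of $\mathcal C_k$, and let $q^{(l)}$ be the parameter vector of $\bar\pi^k$ at the $l$-th of these tests. For every realization of the keys, Lemma B.4(b) shows that this test has color $\kappa_l$ with probability at least $0.99$ under $\bar\pi^k$. By Lemma B.3, passing requires $f_{\kappa_l}(q^{(l)})=0$ for every $l$.

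The vectors $q^{(l)}$ are $\mathcal H_k$-measurable, and by (1) each excludes at least one color. This failure therefore has probability at most $(2/3)^L$, which is at most $\eta$ for large $C$.

Outside an event of probability $0.01+3K\eta<0.02$, the event $G$ holds and neither failure occurs for any $k\le K$. Suppose then that $\mathrm{vio}(\pi^k)\le\gamma$. Every output mean is within $3\gamma$ of $\frac14$ under $\pi^k$, and within $3\gamma+\eta\le0.01$ under $\bar\pi^k$. So $\bar\pi^k$ passes all tests. Consequently $\mathcal C_k$ is open and contains $\boldsymbol\theta^k$. ∎

### C.2 Proof of Theorem 4.1

Draw $u$ uniformly from $\{0,1\}^m$. Suppose that the event of Lemma C.2 holds and that both alternatives of the theorem fail. Then every episode in $(T,K]$ has violation at most $\gamma$, and one such episode $k$ has gap at most $1/(100mT)=\Delta L/5$.

By (4) and Lemma C.1, the coin probabilities of $\bar\pi^k$ satisfy $|p_i-u_i|\le\frac15+\eta\le\frac14$ for all $i$.

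Cells have $\ell_\infty$-diameter $m+1$. By Lemma C.2 and induction on $j\in(T,K]$, both $\boldsymbol\theta^j$ and $\boldsymbol\xi^j$ are within $(j-T)(m+1)$ of one of the first $T$ endpoints. Since $K(m+1)\le2^D$, some $t\le T$ has $\|\boldsymbol\xi^k-\boldsymbol\theta^t\|_\infty\le2^D$. Lemma B.4(a) gives

$$|2^{-D}\boldsymbol\theta^t_i-100u_i|\le1+18+25<50\qquad\text{for all }i.$$

Thus the following event occurs:

$$R=\Big\{u=\big(\mathbf 1\{2^{-D}\boldsymbol\theta^t_i>50\}\big)_{i\in[m]}\text{ for some }t\le T\Big\}.$$

Run the same algorithm, with the same input, in an environment whose coins are fair. Its first $T$ trajectories are then independent of $u$, so $R$ has probability at most $T2^{-m}\le1/16$. These episodes contain $mLT$ coins. The two runs can therefore be coupled to agree on them except with probability $mLT\Delta=1/20$.

Both alternatives fail with probability at most $0.02+\frac1{16}+\frac1{20}<\frac14$. ∎

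### C.3 Proof of Corollary 4.2

Apply Theorem 4.1 with $T=\lfloor K^{1/(2\alpha)}\rfloor$, and let $\varepsilon=1/(100mT)$. For large $m$, the second alternative gives at least $K/2$ $\varepsilon$-mistakes and strong regret at least $K\varepsilon/2$. Also, for large $m$,

$$(H/\varepsilon)^\alpha\le(100mH)^\alpha\sqrt K<\frac K2,\qquad \frac{K\varepsilon}2\ge\frac{K^{1-1/(2\alpha)}}{200m}>H^\alpha K^{1-1/\alpha}.$$

The second alternative thus has probability at most $1/4$. The first has probability at least $1/2$, and $T=2^{\Omega(H^{1/3}/\alpha)}$.

By (3), a Uniform-PAC bound with $\delta=1/4$ is at most $(H/\varepsilon)^\alpha$ on $\mathfrak M_m$ for some fixed $\alpha$. A polynomial last-iterate rate implies such a bound. For large $m$, it also excludes $\gamma$-mistakes after episode $T$ with probability at least $3/4$, which is a contradiction. ∎

### C.4 Proof of Theorem 4.4

We first construct $\pi_{\rm safe}$. It is type-based and plays $0$ at every coin. At the tests of the register, in order, it uses the rule of Lemma B.2(a) for the exact color law induced by its earlier rules. This part of the policy does not depend on the keys or the decoder. Neither does its position $\boldsymbol\xi^0$, which satisfies $|\boldsymbol\xi^0|\le18\cdot2^D$ by Lemma B.4(a).

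Let $I=[\boldsymbol\xi^0-\frac14,\boldsymbol\xi^0+\frac14]$, and let $\mathcal O$ consist of the cells meeting $I$, of which there are at most four. At each lock test, use the rule of Lemma B.2(a) for the color law conditioned on $\boldsymbol\theta\in I$. By Lemma B.4(b), this law is within $\eta\le\gamma$ of the true color law. Hence $\mathrm{vio}(\pi_{\rm safe})\le-\gamma$.

The policy $\pi_{\rm safe}$ depends only on the keys in $\mathcal O$. By Lemma B.1, the functions $Q^\star_w$ are the same for all these instances. Lemma C.2 therefore applies.

On its event, suppose that all episodes $k\le K$ have violation at most $\gamma$. Cells have length $2$, so induction shows that $\boldsymbol\theta^k$ and $\boldsymbol\xi^k$ are within $2k+\frac14\le2^D$ of $\boldsymbol\xi^0$. By Lemma B.4(a), the coin probability of $\bar\pi^k$ satisfies $100p_1\le18+1+18$. Equation (4) and Lemma C.1 give

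$$\mathrm{gap}(\pi^k)\ge\frac L2\,(0.63-\eta)>1\qquad\text{for all }k\le K.\qquad∎$$

## D Proofs for the Upper Bounds

### D.1 Proof of Theorem 4.3

The algorithm is type-based and handles coins and tests separately.

**Coins.** It plays uniformly at the coins of register $i$ until it commits to a value of $u_i$. At the first coin of this register, it records $Z=(2a-1)(2\cdot\mathbf 1\{\mathsf{win}\}-1)$. Before commitment, these records are independent signs with mean $(2u_i-1)\Delta$.

It commits according to the sign of their average once the absolute value of this average, after $k$ episodes, exceeds $\beta_k=\sqrt{2\ln(8mk^2/\delta)/k}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all averages stay within $\beta_k$ of their means. All commitments are then correct and occur by the time $2\beta_k<\Delta$, which takes $\widetilde O(\Delta^{-2})$ episodes.

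By (4), the gap is always at most $\Delta H$, and it is zero after the last commitment. It can exceed $\varepsilon$ only if $\Delta>\varepsilon/H$. It therefore does so in $\widetilde O(H^2/\varepsilon^2)$ episodes.

**Tests.** At the start and after each commitment, the algorithm begins a new sweep through the tests in order, abandoning any unfinished sweep. For each test, it plays its current policy for $O(\ln(H/\delta))$ episodes and estimates the color law from the non-probe observations. It then installs the rule of Lemma B.2(a) for that estimate.

There are at most $(m+1)H$ such batches. With probability at least $1-\delta/2$, every completed batch gives an estimate within $\gamma$ in total variation. The color law of a test depends only on the rules at earlier steps, so the policy is feasible after each completed sweep. Violations occur only during sweeps, which occupy $O(mH\ln(H/\delta))=O(H^{4/3}\ln(H/\delta))$ episodes. ∎

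### D.2 Proof of Theorem 4.5

We use Theorem 1 of Dong et al. (2019) in its zero-error case. Consider an episodic MDP with horizon $H$, a fixed initial state and rewards in $[0,1]$. Suppose that its optimal Q-function is constant on each of $J$ known cells of state-action pairs per step. Over $k$ episodes, their algorithm AQ-UCB has regret $\widetilde O(\sqrt{H^5Jk}+H^2J)$ with probability at least $1-\delta$. It plays policies that are greedy for a table indexed by the cells. For us $J\le SA$, and these policies are type-based.

**Part 1.** We divide $\delta$ equally among the polynomially many subroutine calls below. Let $\zeta=\varepsilon/(16H)$. For a target $y=(y^0,b^1,\dots,b^N)$, call $\min_{0\le n\le N}(v^n(\pi)-y^n)$ the *margin* of $\pi$.

We choose type-based rules $\pi_1,\dots,\pi_H$ in order. Let $U_h$ be the largest margin attainable by continuing the prefix $\pi_1,\dots,\pi_{h-1}$. By the occupancy principle, $U_h$ is the same whether continuations are Markov or history-dependent. We will choose $\pi_h$ so that $U_{h+1}\ge U_h-4\zeta$.

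For a probability vector $w$, consider steps $h,\dots,H$ with reward $\sum_nw_nr^n$, preceded by one dummy step that executes the prefix. The cited theorem applies to this MDP. After $\widetilde O(H^5SA/\zeta^2)$ episodes, the uniform mixture of the policies played is a $\zeta$-optimal continuation for $w$. Another $\widetilde O(H^2/\zeta^2)$ episodes estimate all its values, including the prefix rewards, within $\zeta$. Each of these episodes deploys a single Markov policy.

Run multiplicative weights over the $N+1$ coordinates. In round $j$, compute the mixture $\mu_j$ and the estimate $\hat v_j$ for the current weights $w_j$, and use the loss vector $\hat v_j-y\in[-H,H]^{N+1}$. After $\widetilde O(H^2/\zeta^2)$ rounds, the average regret is at most $\zeta$. The average $\mu$ of the mixtures $\mu_j$ has margin at least

$$\min_n\operatorname{avg}_j(\hat v^n_j-y^n)-\zeta\;\ge\;\operatorname{avg}_j\,w_j\cdot(\hat v_j-y)-2\zeta\;\ge\;\operatorname{avg}_j\,w_j\cdot(v(\mu_j)-y)-3\zeta\;\ge\;U_h-4\zeta.$$

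Let $\pi_h$ be the average of the step-$h$ rules of the components of $\mu$. All components share the prefix, so the component is independent of the trajectory up to the state at step $h$. The extended prefix therefore induces the same law as $\mu$ up to the state at step $h+1$. The remainder of $\mu$ is a valid history-dependent continuation, which gives $U_{h+1}\ge U_h-4\zeta$. The final policy has margin at least $U_1-\varepsilon/4$.

Repeat this construction for each multiple $y^0$ of $\varepsilon/4$ in $[0,H]$. One of these lies in $(v^\star-\varepsilon/4,v^\star]$ and has $U_1\ge0$. Its policy has gap at most $\varepsilon/2$ and violation at most $\varepsilon/4$.

Estimate the values of all candidates within $\varepsilon/4$. Among those with estimated violation at most $\varepsilon/2$, return one with the largest estimated objective. It has gap at most $\varepsilon$ and violation at most $3\varepsilon/4$. The number of episodes is

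$$\widetilde O\Big(\frac H\varepsilon\cdot H\cdot\frac{H^2}{\zeta^2}\cdot\frac{H^5SA}{\zeta^2}\Big)=\widetilde O(SAH^{13}\varepsilon^{-5}).$$

For the regret and violation bounds, take $\varepsilon=K^{-1/6}$ and play the output in all remaining episodes.

**Part 2.** Use phases $j=0,1,\dots$ with $\varepsilon_j=2^{-j}\varepsilon_0$ and an arbitrary initial policy $\pi^{(0)}$. Without a safe policy, set $\varepsilon_0=H$ and $\sigma_j=0$. With a safe policy $\pi_{\rm safe}$, set $\varepsilon_0=\gamma_0/2$ and $\sigma_j=2^{-j}$.

In phase $j$, deploy the following mixture. With probability $\varepsilon_j/H$, follow the next policy requested by the algorithm of Part 1 at accuracy $\varepsilon_{j+1}$, and pass the trajectory to that algorithm. Otherwise follow the mixture $(1-\sigma_j)\pi^{(j)}+\sigma_j\pi_{\rm safe}$. The phase ends when that algorithm returns its output $\pi^{(j+1)}$.

By a Chernoff bound, the phase lasts $\widetilde O(SAH^{14}\varepsilon_j^{-6})$ episodes. Allow failure probability $\delta/(4(j+1)^2)$ for this bound, and the same for the accuracy of $\pi^{(j+1)}$. These probabilities sum to less than $\delta$.

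Exploration changes each value by at most $\varepsilon_j$. Throughout phase $j$, the gap is thus at most $2\varepsilon_j+\sigma_jH$. The violation is at most $2\varepsilon_j$ without a safe policy, and at most $2\varepsilon_j-\sigma_j\gamma_0=0$ with one. Summing the phase lengths until these bounds fall below $\varepsilon$ gives a polynomial last-iterate rate. ∎
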